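\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}

\begin{document}

\title{Short Proofs of Non-asymptotic and Sharp Lower Tail Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Zhou showed that two-sided Gaussian bounds on a moment generating function force two-sided Gaussian bounds on the tail. We prove their theorem in a few lines, with explicit constants and under weaker assumptions. One affine choice of the exponential parameter covers both of their hypotheses and the whole range of deviations, so no equation has to be solved and no cases arise. The Hoeffding-type and Bernstein-type lower bounds follow. We also replace their separate arguments for the gamma, chi-square, beta, binomial and Poisson distributions by one short lemma, which asks only for a bound on a fourth cumulant.
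\end{abstract}

\noindent\textbf{\textit{Keywords---}} Chernoff--Cram\'er bound, exponential tilting, second moment method, tail bound

\section{Introduction}

Most exponential tail estimates in probability and statistics begin with Markov's inequality for $e^{tX}$ \cite{Chernoff}.

\begin{Proposition}[Chernoff--Cram\'er bound]\label{pr:chernoff}
Write $\phi_X(t)=\bbE e^{tX}$. For every real $x$ and every $t\ge0$,
\[
\bbP(X\ge x)\le e^{-tx}\phi_X(t).
\]
\end{Proposition}

To know that such an estimate has the right exponent, one needs a converse. General converses were given by Bagdasarov and Ostrovskii \cite{BO}, Theodosopoulos \cite{Theo}, and Ostrovsky and Sirota \cite{OS}. Janson \cite{Janson} and Janson and Warnke \cite{JW} treated sums of indicators by applying the Cauchy--Schwarz and H\"older inequalities to the Laplace transform. For the binomial law, Zubkov and Serov \cite{ZS} proved a very precise comparison with the normal law, and Kuszmaul \cite{Kuszmaul} obtained the order of the exponent by splitting the trials into blocks.

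Our subject is the work of Zhang and Zhou \cite{ZZ}. Their main generic result, \cite[Theorem 1]{ZZ}, gives matching tail bounds for any centered variable with $\log\phi_X(t)$ of order $\alpha t^2$ on a long enough interval. They prove it with the Paley--Zygmund inequality \cite{PZ}. Their specific distributions need further arguments. The longest of these, for the binomial law, uses a four-parameter reverse Chernoff inequality.

This paper gives simpler, self-contained proofs. Apart from the explicit constants and some enlarged ranges, the theorems are those of \cite{ZZ}, and the inequalities used to prove them are classical.
\begin{itemize}
\item Section \ref{sec:generic} treats the main theorem. Its two alternative hypotheses become one, the centering assumption is dropped, and the proof is a single computation.
\item Section \ref{sec:sums} deduces the bounds for weighted sums of independent sub-Gaussian and sub-exponential variables.
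\item Section \ref{sec:specific} obtains the lower bounds for the gamma, chi-square, beta, binomial and Poisson laws from one lemma.
\end{itemize}
The proofs are collected in Section \ref{sec:proofs}. We do not revisit the direct integration for gamma laws of small shape, the Irwin--Hall corollary, or the applications in \cite[Section 5]{ZZ}.

\section{A Generic Lower Bound on Tail Probabilities}\label{sec:generic}

We write $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. The Euclidean and maximum norms of a vector $u$ are $\|u\|_2$ and $\|u\|_\infty$. Weight vectors $u$ are always nonzero, with non-negative entries. The notation $A\asymp B$ means that $A/B$ lies between two positive absolute constants.

\begin{Theorem}[Generic tail bound]\label{th:main}
Let $\alpha,c_2,C_2>0$, $C_1\ge c_1>0$ and $0<M\le\infty$. Let $X$ be a random variable with
\begin{equation}\label{eq:mgf}
c_2e^{c_1\alpha t^2}\le\phi_X(t)\le C_2e^{C_1\alpha t^2},\qquad\forall\,0\le t\le M,
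\end{equation}
and let $b$ be a real number with
\begin{equation}\label{eq:b}
\log(1/c_2)<b\le c_1\alpha M^2/16.
\end{equation}
Then, for all $0\le x\le c_1\alpha M/4$,
\begin{equation}\label{eq:main}
\frac{(c_2e^b-1)^2}{C_2e^{8C_1b/c_1}}\exp\left(-\frac{8C_1x^2}{c_1^2\alpha}\right)
\le\bbP(X\ge x)\le C_2\exp\left(-\frac{x^2}{4C_1\alpha}\right).
\end{equation}
\end{Theorem}

Theorem \ref{th:main} contains every assertion of \cite[Theorem 1]{ZZ}:
\begin{itemize}
\item if $\alpha M^2\ge16(1+\log(1/c_2))/c_1$, take $b=1+\log(1/c_2)$;
\item if $c_2=1$ and $\alpha M^2\ge c''>0$, take $b=c_1c''/16$;
\item if $M=\infty$, the first choice applies, and \eqref{eq:main} holds for all $x\ge0$.
\end{itemize}
These values of $b$ do not depend on $X$, $\alpha$, $M$ or $x$. Hence \eqref{eq:main} gives
\[
ce^{-Cx^2/\alpha}\le\bbP(X\ge x)\le Ce^{-cx^2/\alpha},\qquad\forall\,0\le x\le c'M\alpha,
\]
with constants $c,C>0$ and with $c'=c_1/4$, the range obtained in \cite{ZZ}. Condition \eqref{eq:b} is necessary up to the factor $16$, since $X=0$ satisfies \eqref{eq:mgf} with $C_2=1$ whenever $c_1\alpha M^2\le\log(1/c_2)$.

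\begin{Remark}[Comparison to the earlier proof]
Both proofs rest on the second moment of an exponential of $X$. In \cite{ZZ}, $e^{tX}$ is compared with a fixed fraction of its mean. This controls the tail at a level $c_1\alpha t-\lambda/t$, which then has to be matched to $x$. To do so, the authors solve a quadratic equation, estimate its root, treat deviations below order $\sqrt\alpha$ separately, and repeat the argument for the second hypothesis.

We compare $e^{tX}$ directly with $e^{tx}$. The only requirement on $t$ is then that the Chernoff--Cram\'er bound $e^{-tx}\phi_X(t)$ exceed $1$ by a fixed margin. This is achieved by stepping a fixed distance past the zero $t=x/(c_1\alpha)$ of $c_1\alpha t^2-tx$. All four steps above disappear.
\end{Remark}

\section{Tail Bounds for Sums of Independent Random Variables}\label{sec:sums}

In this section $Z_1,\dots,Z_k$ are independent with mean zero, and $X=\sum_iu_iZ_i$. The constants in the conclusions depend only on the constants in the hypotheses, and not on $k$, $u$, $\alpha$ or $M$. The two statements are \cite[Theorems 3 and 4]{ZZ}.

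\begin{Theorem}[Hoeffding-type bounds]\label{th:hoeffding}
Assume that one of the following holds, with positive constants:
\begin{enumerate}
\item[(1)] $e^{c_1t^2}\le\phi_{Z_i}(t)\le e^{C_1t^2}$ for all $i$ and all $t\ge0$;
\item[(2)] $\bbP(Z_i\ge x)\ge a_1e^{-A_1x^2}$ and $\bbP(|Z_i|\ge x)\le A_2e^{-a_2x^2}$ for all $i$ and all $x\ge0$.
\end{enumerate}
Then there are constants $c,\tilde c,C>0$ such that
\[
ce^{-Cx^2/\|u\|_2^2}\le\bbP(X\ge x)\le e^{-\tilde cx^2/\|u\|_2^2},\qquad\forall\,x\ge0.
\]
\end{Theorem}

\begin{Theorem}[Bernstein-type bounds]\label{th:bernstein}
Let $\alpha,M>0$ satisfy $\alpha M^2\ge c''$, and assume $e^{c_1\alpha t^2}\le\phi_{Z_i}(t)\le e^{C_1\alpha t^2}$ for all $i$ and $|t|\le M$, where $c'',c_1,C_1>0$. Put $V=\alpha\|u\|_2^2$, $m=M/\|u\|_\infty$ and $c'=c_1/4$. Then there are constants $c,\tilde c,C>0$ such that
\[
ce^{-Cx^2/V}\le\bbP(X\ge x)\le e^{-\tilde cx^2/V},\qquad\forall\,0\le x\le c'mV.
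\]
Assume also that some index $i$ has $u_i\ge\rho\|u\|_\infty$ and $\bbP(Z_i\ge z)\ge c_0e^{-C_0Mz}$ for all $z\ge2c'M\alpha$, where $\rho,c_0,C_0>0$. Then the constants can be chosen so that
\[
ce^{-Cmx}\le\bbP(X\ge x)\le e^{-\tilde cmx},\qquad\forall\,x\ge c'mV.
\]
\end{Theorem}

\section{Tail Bounds of Specific Distributions}\label{sec:specific}

For a random variable $Y$, put $\psi=\log\phi_Y$ and $I(y)=\sup_s\{sy-\psi(s)\}$. If $\psi$ is finite near $t$, define the tilted measure by $d\bbP_t=e^{tY-\psi(t)}d\bbP$, with expectation $\bbE_t$. The cumulants of $Y$ under $\bbP_t$ are the derivatives of $\psi$ at $t$. In particular the tilted mean is $y=\psi'(t)$, and $I(y)=ty-\psi(t)$ by convexity.

\begin{Lemma}[Tilting to the threshold]\label{lm:tilt}
Let $\psi$ be finite near $t$, and let $y=\psi'(t)$.
\begin{enumerate}
\item[(a)] If an event $A$ has $\bbP_t(A)\ge q>0$, then $\bbP(A)\ge\left(e^{-I(y)}/2\right)^{1/q}$.
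\item[(b)] If $\psi''(t)>0$ and $\psi^{(4)}(t)\le\kappa\,\psi''(t)^2$, then
\[
\bbP(Y\ge y)\wedge\bbP(Y\le y)\ge\left(e^{-I(y)}/2\right)^{4(\kappa+3)}.
\]
\end{enumerate}
\end{Lemma}

Tilting goes back to Cram\'er. Part (a) is the entropy inequality behind Fano's lemma; Gerchinovitz, M\'enard and Stoltz \cite{GMS} use it to prove Cram\'er's asymptotic theorem for Bernoulli sums. Part (b) adds the standard fourth moment bound on the probability of exceeding the mean, whose sharp form is in \cite{Veraar}. Together they allow the tilted mean to sit exactly at the threshold. Thus $I$ is evaluated at one point only, and the comparisons between nearby values of $I$ that occupy much of the binomial proof in \cite{ZZ} are not needed. We have not optimized the numerical constants.

\subsection{Gamma and Chi-square Distributions}

\begin{Theorem}[Gamma and $\chi^2$ tails]\label{th:gamma}
(a) Let $Y\sim\mathrm{Gamma}(\alpha)$ with $\alpha\ge1/2$, and put $w=1$; or let $Y$ be $\chi^2$ with $k\ge1$ degrees of freedom and noncentrality $\lambda\ge0$, and put $w=2$. With $\mu=\bbE Y$,
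\[
\bbP(Y\ge y)\wedge\bbP(Y\le y)\ge2^{-60}\exp\left(-\frac{60(y-\mu)^2}{wy}\right),\qquad\forall\,y>0.
\]
(b) Let $Y=\sum_iu_iG_i^2$ with independent standard normal $G_i$, and let $\mu=\bbE Y$. Then
\begin{align*}
\bbP(Y\ge\mu+x)&\ge2^{-60}\exp\left(-30\left(\frac{x^2}{\|u\|_2^2}\wedge\frac{x}{\|u\|_\infty}\right)\right),&&\forall\,x\ge0,\\
\bbP(Y\le\mu-x)&\ge2^{-60}\exp\left(-\frac{60x^2}{\|u\|_2^2}\right),&&\forall\,0\le x\le\frac{\|u\|_2^2}{2\|u\|_\infty}.
\end{align*}
\end{Theorem}

In (a), the quantity $(y-\mu)^2/y$ is at most $(x^2/\mu)\wedge x$ at $y=\mu+x$. At $y=\mu-x$, with $0\le x\le\mu/\beta$ and $\beta>1$, it is at most $\frac{\beta}{\beta-1}x^2/\mu$. Since $k+\lambda\asymp k+2\lambda$, Theorem \ref{th:gamma} gives the lower bounds of \cite[Theorem 5 for $\alpha\ge1$, Corollary 3, Theorems 6 and 7]{ZZ}.

\subsection{Beta Distribution}

Write $h_p(v)=v\log\frac vp+(1-v)\log\frac{1-v}{1-p}$, with $0\log0=0$.

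\begin{Theorem}[Beta tail]\label{th:beta}
Let $Z\sim\mathrm{Beta}(\alpha,\beta)$ with $\alpha,\beta\ge1/2$, and put $n=\alpha+\beta$ and $m=\alpha/n$. Then
\[
2^{-60}e^{-60nh_z(m)}\le\bbP(Z\ge z)\le e^{-nh_z(m)},\qquad\forall\,m\le z<1.
\]
\end{Theorem}

To recover \cite[Theorem 8]{ZZ}, let $z=m+x$ with $x>0$, and put $H=x^2/(z(1-m))$. The identity $h_z(m)=\int_m^z\frac{s-m}{s(1-s)}\,ds$ gives $h_z(m)\ge H/2$. It also gives $h_z(m)\le\frac{\eta}{\eta-1}H$ when $x\le(1-m)/\eta$ and $\eta>1$. Finally, $nH\asymp(\beta^2x^2/\alpha)\wedge\beta x$ if $\beta>\alpha$, and $nH\asymp\alpha^2x^2/\beta$ otherwise. For the left tail, use $1-Z$.

\subsection{Binomial Distribution}

\begin{Theorem}[Binomial tail]\label{th:binomial}
Let $Y\sim\mathrm{Bin}(k,p)$ with $0<p<1$. For every real $y\in[1,k]$,
\[
\bbP(Y\ge y)\ge2^{-20}e^{-20kh_p(y/k)}.
\]
\end{Theorem}

For $0<y<1$ the probability equals $1-(1-p)^k$. For the left tail, use $k-Y$.

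\begin{Remark}[Comparison to earlier results]
Taking $y=kp+x$ gives \cite[Theorem 9]{ZZ}. There, $x$ is restricted to $x\le k(1-p)/\beta$, the constants depend on $\beta>1$, and the proof distinguishes six regimes of $(k,p)$. Here the constants are absolute up to the end of the support. At integer $y$ the inequalities of \cite{ZS} are much more precise, but they use the beta integral, Stirling's formula and a sign analysis of derivatives. The block argument of \cite{Kuszmaul} takes $p\le1/2$ and treats small and large deviations separately.
\end{Remark}

\subsection{Poisson Distribution}

\begin{Theorem}[Poisson tail]\label{th:poisson}
Let $Y\sim\mathrm{Poisson}(\lambda)$ with $\lambda>0$, so that $I(y)=y\log(y/\lambda)-y+\lambda$. Then
\[
\bbP(Y\ge y)\ge2^{-16}e^{-16I(y)},\quad\forall\,y\ge1;\qquad
\bbP(Y\le y)\ge2^{-16}e^{-16I(y)},\quad\forall\,y\ge0.
\]
\end{Theorem}

For $0<y<1$ we have $\bbP(Y\ge y)=1-e^{-\lambda}$. The numbers $I(\lambda\pm x)$ are the Bennett exponents, and $I(\lambda-x)\le x^2/\lambda\le4I(\lambda+x)$ for $0\le x\le\lambda$. So \cite[Theorem 10]{ZZ} follows, with absolute constants.

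\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:main}}

For the upper bound, take $t=x/(2C_1\alpha)\le M$ in Proposition \ref{pr:chernoff}.

For the lower bound, note that $c_2\le\phi_X(0)=1$, so $b>0$. Put
\[
t_0=\sqrt{\frac{b}{c_1\alpha}}\le\frac M4,\qquad t=t_0+\frac{x}{c_1\alpha}\le\frac M2,\qquad W=e^{t(X-x)}.
\]
By \eqref{eq:mgf},
\[
\bbE W\ge c_2e^{t(c_1\alpha t-x)}=c_2e^{c_1\alpha tt_0}\ge c_2e^b>1.
\]
Since $W\le1+W1_{\{X\ge x\}}$ and $W\le e^{tX}$, the Cauchy--Schwarz inequality gives
\[
(c_2e^b-1)^2\le\left(\bbE\,W1_{\{X\ge x\}}\right)^2\le\bbP(X\ge x)\,\phi_X(2t)\le\bbP(X\ge x)\,C_2e^{4C_1\alpha t^2}.
\]
As $\alpha t^2\le2b/c_1+2x^2/(c_1^2\alpha)$, this is \eqref{eq:main}. \hfill$\square$

\subsection{Proof of Theorem \ref{th:hoeffding}}

Under (1), independence gives \eqref{eq:mgf} with $\alpha=\|u\|_2^2$, $c_2=C_2=1$ and $M=\infty$. Theorem \ref{th:main} with $b=1$ then gives both bounds.

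It remains to derive (1) from (2). Let $Z=Z_i$ and $t\ge0$. We have $\phi_Z(t)-1=\bbE(e^{tZ}-1-tZ)$, and for all real $s$,
\[
\cosh(s_+)-1\le e^s-1-s\le s^2e^{|s|}/2.
\]
Integrating the lower bound on the tail gives $\bbE Z_+^{2j}\ge a_1j!/A_1^j$. Since $(2j)!\le4^j(j!)^2$,
\[
\phi_Z(t)\ge1+\sum_{j\ge1}\frac{t^{2j}\,\bbE Z_+^{2j}}{(2j)!}\ge1+a_1\left(e^{t^2/(4A_1)}-1\right)\ge e^{a_1t^2/(4A_1)}.
\]
The last step uses convexity and $a_1\le1$.

The other direction is the usual sub-Gaussian estimate (see \cite[Section 2.5]{Vershynin}). Integrating the upper bound on the tail gives
\[
\bbE Z^2e^{a_2Z^2/2}\le A_2\int_0^\infty(1+a_2s/2)e^{-a_2s/2}\,ds=4A_2/a_2.
\]
Since $t|Z|\le a_2Z^2/2+t^2/(2a_2)$,
\[
\phi_Z(t)\le1+\frac{2A_2t^2}{a_2}e^{t^2/(2a_2)}\le e^{(4A_2+1)t^2/(2a_2)}.
\]
Thus (1) holds. \hfill$\square$

\subsection{Proof of Theorem \ref{th:bernstein}}

By independence, $e^{c_1Vt^2}\le\phi_X(t)\le e^{C_1Vt^2}$ for $|t|\le m$. Also $Vm^2\ge\alpha M^2\ge c''$. The first claim is Theorem \ref{th:main} with $(V,m)$ in place of $(\alpha,M)$ and $b=c_1c''/16$.

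Now let $x\ge c'mV$. As in \cite{ZZ}, we let one summand produce the deviation. Put $R=X-u_iZ_i$ and $\tau=c'/(2C_1)\le1$. At $t=\tau m$, both $\phi_X(t)$ and $\phi_{-R}(t)$ are at most $e^{C_1Vt^2}\le e^{tx/2}$. Proposition \ref{pr:chernoff} gives
\[
\bbP(X\ge x)\le e^{-\tau mx/2},\qquad\bbP(R\le-x)\le e^{-\tau mx/2}\le e^{-\tau c'c''/2}.
\]
Since $2x/u_i\ge2c'M\alpha$, independence yields
\[
\bbP(X\ge x)\ge\bbP(R>-x)\,\bbP(Z_i\ge2x/u_i)\ge\left(1-e^{-\tau c'c''/2}\right)c_0e^{-2C_0mx/\rho}.
\]
This proves the second claim. \hfill$\square$

\subsection{Proof of Lemma \ref{lm:tilt}}

(a) Note that $\bbP(A)>0$. Put $L=e^{tY-\psi(t)}$ and $f=1+1_A/\bbP(A)$. Then $\bbE_t\log L=I(y)$ and $\bbE_t(f/L)=\bbE f=2$. By Jensen's inequality,
\[
q\log\frac1{\bbP(A)}\le\bbE_t\log f=I(y)+\bbE_t\log\frac fL\le I(y)+\log2.
\]

(b) Under $\bbP_t$, the variable $D=Y-y$ has mean zero, variance $\sigma^2=\psi''(t)$, and fourth moment $\psi^{(4)}(t)+3\sigma^4\le(\kappa+3)\sigma^4$. The H\"older and Cauchy--Schwarz inequalities give
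\[
\sigma^6\le(\bbE_t|D|)^2\,\bbE_tD^4=4(\bbE_tD_+)^2\,\bbE_tD^4\le4(\kappa+3)\sigma^6\,\bbP_t(D>0).
\]
The same holds for $-D$. Apply (a) with $1/q=4(\kappa+3)$. \hfill$\square$

\subsection{Proof of Theorems \ref{th:gamma} and \ref{th:beta}}

Every variable $Y$ in this proof satisfies
\[
\psi(t)=\sum_i\left(-a_i\log(1-w_it)+\frac{\ell_iw_it}{1-w_it}\right),\qquad a_i\ge\tfrac12,\quad\ell_i\ge0,\quad w_i\ne0,
\]
on the interval where all $1-w_it$ are positive. With $r_i=1/(1-w_it)$,
\[
\psi^{(j)}(t)=(j-1)!\sum_i(a_i+j\ell_ir_i)(w_ir_i)^j,\qquad j\ge1.
\]
Since $(a_i+2\ell_ir_i)^2\ge a_i(a_i+4\ell_ir_i)\ge(a_i+4\ell_ir_i)/2$, we have $\psi^{(4)}\le12(\psi'')^2$. By Lemma \ref{lm:tilt}(b), at $y=\psi'(t)$,
\begin{equation}\label{eq:sixty}
\bbP(Y\ge y)\wedge\bbP(Y\le y)\ge2^{-60}e^{-60I(y)}.
\end{equation}
With $\mu=\bbE Y$, Jensen's inequality gives $\psi(t)\ge t\mu$, so $I(y)\le t(y-\mu)$. It remains to locate $t$.

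\medskip\noindent\textbf{Gamma and noncentral $\chi^2$.} There is one term, with $(a,\ell,w)=(\alpha,0,1)$ or $(k/2,\lambda/2,2)$. As $r$ runs over $(0,\infty)$, so does $y=w(ar+\ell r^2)$. We have $y\ge\mu r$ if $r\ge1$, and $y\le\mu r$ if $r\le1$. Hence $w|t|=|1-1/r|\le|1-\mu/y|$, which gives $I(y)\le(y-\mu)^2/(wy)$.

\medskip\noindent\textbf{Weighted $\chi^2$.} Discard the zero weights and take $(a_i,\ell_i,w_i)=(1/2,0,2u_i)$. Then
\[
\psi'(t)-\mu=\sum_i\frac{2tu_i^2}{1-2tu_i},\qquad t<\frac1{2\|u\|_\infty}.
\]
On $[0,1/(2\|u\|_\infty))$ this increases from $0$ to $\infty$ and is at least $2t\|u\|_2^2$. So it takes the value $x\ge0$ at some $0\le t\le\frac{x}{2\|u\|_2^2}\wedge\frac1{2\|u\|_\infty}$.

For the left tail, let $s=-x/\|u\|_2^2$. In the stated range, $1-2su_i\le2$ for all $i$, so $\psi'(s)-\mu\le-x$. The value $-x$ is therefore taken at some $t\in[s,0]$. In both cases $I(\mu\pm x)\le|t|x$, and Theorem \ref{th:gamma} follows from \eqref{eq:sixty}.

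\medskip\noindent\textbf{Beta.} As in \cite{ZZ}, write $Z=R_1/(R_1+R_2)$ with independent $R_1\sim\mathrm{Gamma}(\alpha)$ and $R_2\sim\mathrm{Gamma}(\beta)$. Then $\{Z\ge z\}=\{Y\ge0\}$ for $Y=(1-z)R_1-zR_2$, and
\[
\psi(t)=-\alpha\log(1-(1-z)t)-\beta\log(1+zt).
\]
At $t=\frac{z-m}{z(1-z)}\ge0$, the arguments of the logarithms are $m/z$ and $(1-m)/(1-z)$. Thus $\psi'(t)=0$ and $I(0)=-\psi(t)=nh_z(m)$. Now \eqref{eq:sixty} and Proposition \ref{pr:chernoff} give Theorem \ref{th:beta}. \hfill$\square$

\subsection{Proof of Theorem \ref{th:binomial}}

If $y=k$, the probability is $p^k=e^{-kh_p(1)}$. Otherwise $1\le y<k$, so $k\ge2$. Choose $e^t=\frac{y(1-p)}{(k-y)p}$. Under $\bbP_t$ the law of $Y$ is $\mathrm{Bin}(k,y/k)$, and $I(y)=kh_p(y/k)$.

If $y\le k-1$, the tilted variance is $v=y(1-y/k)\ge1/2$, and the fourth cumulant is $v(1-6v/k)\le v\le2v^2$. Apply Lemma \ref{lm:tilt}(b) with $\kappa=2$.

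If $y>k-1$, then $\bbP_t(Y\ge y)=(y/k)^k\ge(1-1/k)^k\ge1/4$. Apply Lemma \ref{lm:tilt}(a). \hfill$\square$

\subsection{Proof of Theorem \ref{th:poisson}}

For $y>0$, choose $e^t=y/\lambda$. The tilted law is $\mathrm{Poisson}(y)$, all of whose cumulants equal $y$. If $y\ge1$, Lemma \ref{lm:tilt}(b) with $\kappa=1$ gives both bounds. If $0<y<1$, then $\bbP_t(Y\le y)=e^{-y}\ge1/e$, and Lemma \ref{lm:tilt}(a) applies. Finally, $\bbP(Y\le0)=e^{-\lambda}=e^{-I(0)}$. \hfill$\square$

\end{document}
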